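\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Ee}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\title{A trichotomy for the central limit theorem for tuplewise independent
random variables built from minor-closed classes of representable matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random colourings of graphs yield counterexamples to the central limit theorem for triplewise independent summands, with any non-degenerate marginal distribution of finite variance. The same construction can be run on any matroid representable over a fixed finite field. For every minor-closed class of such matroids, we determine how much independence forces the central limit theorem for the resulting triangular arrays. There are three possibilities. Pairwise independence suffices if the class omits the cycle matroid of some $K_{2,s}$. No fixed degree of independence suffices if it contains all matroids representable over the prime field. In every other case, quadruplewise independence suffices and triplewise independence does not. In a class omitting some matroid representable over the prime field, we further show that a pairwise independent array is asymptotically normal exactly when it has few four-element circuits, and that all its limit laws have a finite exponential moment. If a graphic matroid is omitted, they are scale mixtures of normal distributions.
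\end{abstract}

\noindent\textbf{MSC:} 60F05 (primary); 05B35, 60E15 (secondary).

\section{Introduction}
\label{sc:Intr}

Let $X_1,\ldots,X_n$ be identically distributed with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. If they are mutually independent, the law of
\begin{equation}
\label{eq:S}
 \frac{1}{\sigma\sqrt n}\sum_{k=1}^n (X_k-\mu)
\end{equation}
approaches the standard normal distribution as $n$ grows. We are interested in what remains of this under the following weaker hypothesis.

\begin{definition}
A family of random variables is \emph{$K$-tuplewise independent} if each subfamily with at most $K$ members is independent. For $K=2,3,4$, we speak of pair-, triple- and quadruplewise independence.
\end{definition}

Pruss \cite{Pruss} showed that no fixed $K$ is enough in general. Following Avanzi et al.\ \cite{CE2}, Boglioni Beaulieu et al.\ \cite{CE3} obtained triplewise independent counterexamples with explicit limits from the monochromatic edges of a randomly coloured graph. Rai\v{c} \cite{Raic} extended them to every non-degenerate marginal distribution with finite variance, and noted that suitable graphs of larger girth would do the same for larger $K$. Such graphs do not exist, in agreement with the heuristic in \cite{CE3}. Indeed, by Bhattacharya, Diaconis and Mukherjee \cite[Theorem~1.3]{BDM}, the number of monochromatic edges in a simple graph with $n$ edges is asymptotically normal if and only if the graph has $o(n^2)$ four-cycles.

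However, the construction only depends on the cycle matroid of the graph, and it makes sense for other matroids. This raises the question of how far one has to move away from graphs before the threshold $K=4$ changes. We answer it for all minor-closed classes of matroids representable over a finite field.

Fix a field $\FF$ with $\ell$ elements and characteristic $p$, and a random variable $W$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. By \cite{Raic}, there are random variables $U$ and $V$ with finite variances and $\Ee U\ne\Ee V$, such that the law of $W$ is the mixture of their laws with weights $1-\ell^{-1}$ and $\ell^{-1}$. Fix any such pair.

We use the matroid terminology of \cite{Oxley}. Let $N$ be the matroid on $E=\{1,\ldots,n\}$ represented by non-zero vectors $a_1,\ldots,a_n\in\FF^h$. Its \emph{circuits} are the minimal linearly dependent subsets, and its \emph{girth} is the least size of a circuit. It is \emph{simple} if its girth is at least three. Take $M$ uniform on $\FF^h$ and copies $U_k$, $V_k$ of $U$, $V$, all independent, and put
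\begin{equation}
\label{eq:X}
 D_k:=\mathbf 1(a_k\cdot M=0),\qquad X_k:=(1-D_k)U_k+D_kV_k .
\end{equation}
Each $X_k$ has the law of $W$. Denote the sum \eqref{eq:S} by $S(N)$, and let
\[
 \xi(N):=\frac{\sum_{k=1}^n (D_k-\ell^{-1})}{\sqrt{n\ell^{-1}(1-\ell^{-1})}} .
\]
As we check in Section~\ref{sc:Mart}, the joint law of the $X_k$ depends on the vectors only through $N$, and the $X_k$ are $K$-tuplewise independent exactly when $N$ has girth at least $K+1$. Obtaining limited independence from linear forms is classical \cite{Joffe,ABI}. The cycle matroid $N(G)$ of a graph $G$ is represented by the vectors $e_i-e_j$, one for each edge $ij$. For this matroid, \eqref{eq:X} is the construction of \cite{CE3,Raic} with $\ell$ colours.

\begin{definition}
Let $\cN$ be a class of $\FF$-representable matroids which is \emph{minor-closed}, that is, closed under isomorphism, deletion and contraction. We call $\cN$ \emph{restricted} if it omits at least one matroid representable over the prime field $\FF_p$. A \emph{$K$-array in $\cN$} is a sequence $N_1,N_2,\ldots\in\cN$ of matroids of girth at least $K+1$, whose numbers of elements $n_m$ tend to infinity.
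\end{definition}

If $\ell$ is prime, every minor-closed class is restricted, except the class of all $\FF$-representable matroids. Restricted classes include the graphic, the cographic and the regular matroids. Their members need not come with a sparse representation, so $\xi(N)$ is not given to us as a polynomial of bounded degree in independent variables. Nevertheless, its moments behave like those of a polynomial of degree at most two. The proof of the following assertion is postponed to Section~\ref{sc:Mom}.

\begin{proposition}
\label{pr:Mom}
Let $\cN$ be restricted. Put $\alpha:=1$ if $\cN$ omits some graphic matroid, and $\alpha:=2$ otherwise. There is a constant $C$, such that
\[
 \bigl(\Ee|\xi(N)|^q\bigr)^{1/q}\le Cq^{\alpha/2}
\]
for all non-empty simple $N\in\cN$ and all $q\ge2$.
\end{proposition}

Our main result is as follows. Here and below, $Z$ is a standard normal variable, independent of everything else.

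\begin{theorem}
\label{th:Tri}
Let $\cN$ be a minor-closed class of $\FF$-representable matroids. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] The class omits $N(K_{2,s})$ for some $s$. Then $S(N_m)\to Z$ in law for every $2$-array in $\cN$.
\item[(b)] The class is restricted and contains every $N(K_{2,s})$. Then $S(N_m)\to Z$ in law for every $4$-array in $\cN$, while for some $3$-array in $\cN$, the sums $S(N_m)$ have a non-normal limit law.
\item[(c)] The class is not restricted. Then for every $K$, there is a $K$-array in $\cN$ for which the sums $S(N_m)$ have a non-normal limit law.
\end{enumerate}
\end{theorem}

Thus the threshold is always $2$, $4$ or $\infty$, whatever the marginal distribution. In particular, if a $4$-array has a non-normal limit, then \emph{every} $\FF_p$-representable matroid is a minor of $N_m$ for all large $m$. The substance of the theorem lies in its positive statements, as the counterexamples are adaptations of known ones. The positive statements come from the following criterion.

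\begin{theorem}
\label{th:Four}
Let $\cN$ be restricted. For a simple $N\in\cN$ with $n\ge1$ elements, let $Q(N)$ be the number of its four-element circuits, and let
$\kappa(N):=\sup_x|\Pp(\xi(N)\le x)-\Pp(Z\le x)|$. Then
\[
 \kappa(N)\le C\Bigl(\frac{Q(N)}{n^2}+n^{-1/5}\Bigr)^{1/5}
 \quad\text{and}\quad
 \frac{Q(N)}{n^2}\le C\bigl(\kappa(N)^{1/2}+n^{-1/2}\bigr),
\]
where $C$ depends only on $\cN$ and $\ell$. For a $2$-array in $\cN$, we have $S(N_m)\to Z$ in law if and only if $Q(N_m)=o(n_m^2)$.
\end{theorem}

We can also say what the counterexamples in a restricted class look like.

\begin{theorem}
\label{th:Lim}
Let $\cN$ be restricted, and suppose that $S(N_m)\to S$ in law for a $2$-array in $\cN$. Then $\Ee e^{\varepsilon|S|}<\infty$ for some $\varepsilon>0$. If $\cN$ omits some graphic matroid, then $S$ has the law of $\sqrt\Theta\,Z$ for a bounded random variable $\Theta\ge0$.
\end{theorem}

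Neither hypothesis can be dropped. The graphs $K_{m,m}$ used in \cite{CE3,Raic} give a limit with a variance-gamma component, for which $\Ee e^{t|S|}=\infty$ when $t$ is large. Hence that example has the heaviest type of tail which a restricted class allows. For $\ell=2$, the $m^3$ vectors $e_i+e_{m+j}+e_{2m+k}$, $1\le i,j,k\le m$, make $\xi$ converge to a product of three independent normal variables, which has no exponential moment.

The closest earlier result is the theorem from \cite{BDM} quoted above. For a prime power number of colours, it is the graphic case of the criterion in Theorem~\ref{th:Four}. Its proof counts subgraphs, while the central limit theorems of de Jong \cite{deJong} and of Blei and Janson \cite{BJ} require bounded degree. Since $\xi(N)$ is, up to sign, the standardized weight of a random word of a linear code, one may also compare with Sidel'nikov \cite{Sid}. His normal approximation applies to arbitrary binary linear codes, but gives convergence only when the girth (the dual distance) tends to infinity.

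For an example beyond colourings, take a uniformly random $\FF$-valued flow on a $3$-edge-connected graph with $n$ edges, and count the edges carrying zero flow. By Theorems~\ref{th:Four} and~\ref{th:Lim} for cographic matroids, the standardized count is asymptotically standard normal if and only if there are $o(n^2)$ minimal cuts with four edges. In any case, its limit laws are normal scale mixtures.

Theorem~\ref{th:Four} is proved at the end of Section~\ref{sc:Mart}, and Theorems~\ref{th:Tri} and~\ref{th:Lim} in Section~\ref{sc:Lim}. The only deep fact on matroids which we use is the growth rate theorem \cite{GKW}.

\section{Construction of martingale}
\label{sc:Mart}

For $T\subseteq E$, we have $\Pp(D_k=1\text{ for all }k\in T)=\ell^{-\rk T}$. Hence $N$ determines the joint law of the $D_k$, and thus of the $X_k$. Linearly independent vectors give independent summands. On the other hand, for a circuit $T$ of size $j$,
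\[
 \Ee\prod_{k\in T}(X_k-\mu)=(\Ee V-\Ee U)^j\,(\ell^{1-j}-\ell^{-j})\ne0 .
\]
This proves the claim about the girth made in the Introduction.

The passage from $\xi$ to $S$ works as in \cite[Theorem~3.1]{CE3} and \cite{Raic}. Put $r:=\sqrt{\ell^{-1}(1-\ell^{-1})}\,(\Ee V-\Ee U)/\sigma$, and note that $r\ne0$.

\begin{lemma}
\label{lm:Transfer}
For a $2$-array, $S(N_m)$ converges in law if and only if $\xi(N_m)$ does. If $\xi(N_m)\to Y$, then $S(N_m)\to\sqrt{1-r^2}\,Z+rY$. This limit is standard normal if and only if $Y$ is, and it can be normal only if $Y$ is normal or constant.
\end{lemma}

\begin{proof}
Let $\Xi:=\sum_kD_k$. Given $M$, the variable $\sigma\sqrt n\,(S-r\xi)$ is the sum of $\Xi$ copies of $V-\Ee V$ and $n-\Xi$ copies of $U-\Ee U$, all independent. We have $\Xi/n\to\ell^{-1}$ in probability, and $\ell^{-1}\Var V+(1-\ell^{-1})\Var U=(1-r^2)\sigma^2$. By the classical central limit theorem, the conditional characteristic function of $S-r\xi$ tends to $e^{-(1-r^2)t^2/2}$ in probability. Therefore
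\[
 \Ee e^{itS(N_m)}-e^{-(1-r^2)t^2/2}\,\Ee e^{itr\xi(N_m)}\to0
\]
for each $t$, and all the assertions follow.
\end{proof}

Until the end of this section, $\cN$ is restricted. The letter $C$ denotes constants depending only on $\cN$ and $\ell$, which may change from line to line.

The growth rate theorem of Geelen, Kung and Whittle \cite{GKW} concerns minor-closed classes which do not contain all simple matroids of rank two. It states that for each such class, one of the following holds:
\begin{itemize}
\item its simple members of rank $t$ have $O(t)$ elements;
\item it contains all graphic matroids, and its simple members of rank $t$ have $O(t^2)$ elements;
\item it contains all $\FF_q$-representable matroids for some prime power $q$.
\end{itemize}
The projective plane over $\FF_q$ is $\FF$-representable only if $q$ is a power of $p$, so the third case is impossible for $\cN$. Consequently, with $\alpha$ as in Proposition~\ref{pr:Mom}, there is $c\ge1$ with the following property:
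\begin{equation}
\label{eq:Growth}
\parbox{0.8\textwidth}{if some vectors represent a member of $\cN$ of rank at most $t$, where $t\ge1$, then their scalar multiples form a set of size at most $ct^\alpha$.}
\end{equation}
The duals of the members of $\cN$ form a restricted class, too. Enlarging $c$, we may assume that \eqref{eq:Growth} also holds for them, with $ct^2$ in place of $ct^\alpha$.

Let $N\in\cN$ be simple with $n\ge1$ elements. Put $B:=\{\lambda a_k : k\in E,\ \lambda\in\FF\setminus\{0\}\}$, so that $|B|=(\ell-1)n$ and each $b\in B$ comes from a unique element of $E$. Fix a non-trivial additive character $\psi$ of $\FF$, and write $\chi_b:=\psi(b\cdot M)$. Since $\ell D_k-1=\sum_{\lambda\ne0}\chi_{\lambda a_k}$, we have
\begin{equation}
\label{eq:Char}
 \xi=\frac1{|B|^{1/2}}\sum_{b\in B}\chi_b ,\qquad
 \Ee\xi^j=\frac{\#\{(b_1,\ldots,b_j)\in B^j : b_1+\cdots+b_j=0\}}{|B|^{j/2}} .
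\end{equation}
By Proposition~\ref{pr:Mom} and the case $j=3$, there are at most $Cn^{3/2}$ three-element circuits.

Call a quadruple in $B^4$ with sum zero a \emph{relation}. According to the set of underlying elements of $E$, there are four types of relations.
\begin{enumerate}
\item[(I)] There is one element. The number of these relations is at most $\ell^4n$.
\item[(II)] There are two elements. As $N$ is simple, the relation consists of two pairs of opposite vectors. There are $3n(n-1)(\ell-1)^2$ such relations.
\item[(III)] There are at least three elements, and they have rank two. All four vectors then lie in the span of a three-element circuit, so there are at most $Cn^{3/2}$ such relations.
\item[(IV)] There are four elements, and they have rank three. Their linear dependence is unique up to a scalar and involves all four, so they form a circuit. There are $24(\ell-1)Q(N)$ such relations.
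\end{enumerate}
The list is complete: among three or four underlying elements, one occurs exactly once, so they cannot be independent. It follows that
\begin{equation}
\label{eq:Fourth}
 \Bigl|\Ee\xi^4-3-\frac{24\,Q(N)}{(\ell-1)n^2}\Bigr|\le Cn^{-1/2} .
\end{equation}

For a graph, one obtains a martingale by revealing the colours one vertex at a time. The next lemma supplies a substitute for a vertex of small degree. The idea of combining the growth rate theorem with a packing bound is due to Davies et al.\ \cite{DHKMU}, who used it for classes of linear growth. The sampling argument is Dudley's \cite{Dudley}. For related bounds derived from matroid structure theory, see \cite{NvZ}.

\begin{lemma}
\label{lm:Flat}
Every simple $N\in\cN$ with $n\ge1$ elements has a flat $F\ne E$ with $|E\setminus F|\le Cn^{4/5}$.
\end{lemma}

\begin{proof}
Represent $N$ by the columns of a matrix $[\,I\mid A\,]$ with $h=\rk N$ rows. Let $w$ be the least number of non-zero entries in a non-zero vector of the row space. The zeros of such a vector form a proper flat, so it suffices to bound $w$. We may assume that $w\ge3$, in which case $2\le h<n$.

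Any two rows of $A$ differ in at least $w-2$ positions. Draw
\[
 t:=\Bigl\lceil\frac{2n\log h}{w-2}\Bigr\rceil\le\frac{4n\log h}{w-2}
\]
columns of $A$ independently and uniformly. Two given rows agree on all of them with probability at most $e^{-t(w-2)/n}\le h^{-2}$. Hence some submatrix $A'$, consisting of at most $t$ columns of $A$, has $h$ distinct rows.

The matrix $[\,-A'^{\top}\mid I\,]$ represents the dual of a restriction of $N$. It has rank at most $t$ and at least $h$ distinct columns, so $h\le ct^2$. Since $\sqrt{n/c}\le h\le n$, we conclude that
\[
 w-2\le\frac{4\sqrt c\,n\log h}{\sqrt h}\le Cn^{3/4}\log n\le Cn^{4/5} .\qedhere
\]
\end{proof}

For later use, we allow some information to be revealed in advance. Let $H$ be a subspace of $\FF^h$ spanned by some of the $a_k$, possibly $H=\{0\}$. Let $\cG_0$ be the $\sigma$-field generated by $b\cdot M$, $b\in H$, and put
\[
 \xi_H:=\frac1{|B|^{1/2}}\sum_{b\in B\setminus H}\chi_b ,\qquad
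 \Theta_H:=\Ee(\xi_H^2\mid\cG_0).
\]
Denote by $R_H$ the number of relations of type (IV) in which no two of the four vectors have their sum in $H$.

\begin{lemma}
\label{lm:Mart}
There are a finite filtration $\cG_0\subseteq\cG_1\subseteq\cdots$ and martingale differences $\Delta_1,\Delta_2,\ldots$ with respect to it, such that $\xi_H=\sum_i\Delta_i$ and
\[
 L:=\sum_i\Ee\Delta_i^4+\Ee\Bigl(\sum_i\Ee(\Delta_i^2\mid\cG_{i-1})-\Theta_H\Bigr)^2
 \le C\Bigl(\frac{R_H}{n^2}+|H|\,n^{-1/5}\Bigr).
\]
\end{lemma}

\begin{proof}
The non-zero images of the $a_k$ in $\FF^h/H$ represent a minor of $N$. Keep one element from each of its parallel classes, and apply Lemma~\ref{lm:Flat} repeatedly, each time to the flat just obtained, until no element is left. Let $H=H_0\subset H_1\subset\cdots$ be the preimages in $\FF^h$ of the spans of these flats, ending with the span of the whole ground set. The sets $B_i:=B\cap(H_i\setminus H_{i-1})$ partition $B\setminus H$. One parallel class accounts for at most $\ell|H|$ vectors of $B$, so $|B_i|\le C|H|n^{4/5}$.

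Let $\cG_i$ be generated by $b\cdot M$, $b\in H_i$. Then $\Ee(\chi_b\mid\cG_i)=\chi_b\mathbf 1(b\in H_i)$. Therefore
\[
 \Delta_i:=|B|^{-1/2}\sum_{b\in B_i}\chi_b
\]
are martingale differences. Moreover, $\Delta_i$ equals $(|B_i|/|B|)^{1/2}$ times the variable $\xi$ of a restriction of $N$. Thus it is real, and Proposition~\ref{pr:Mom} gives
\begin{equation}
\label{eq:Lyap}
 \sum_i\Ee\Delta_i^4\le C\sum_i\frac{|B_i|^2}{|B|^2}\le C|H|\,n^{-1/5} .
\end{equation}

Next, $\Theta_H=\Ee(\sum_i\Delta_i^2\mid\cG_0)$, whence
\[
 \sum_i\Delta_i^2-\Theta_H=\frac1{|B|}\sum_i\ \sum_{\substack{b,b'\in B_i\\ b+b'\notin H}}\chi_{b+b'} .
\]
The second moment of this variable is $|B|^{-2}$ times the number of relations with $b_1+b_2\notin H$, $b_1,b_2\in B_i$ and $b_3,b_4\in B_j$ for some $i,j$. Those with $i=j$ contribute at most the left-hand side of \eqref{eq:Lyap}.

Suppose that $i\ne j$. The sum of a vector from $B_i$ and one from $B_j$ is not in $H$, because exactly one of them lies in $H_{\max\{i,j\}-1}$. Thus no two of the four vectors have their sum in $H$, which excludes type (II). Type (I) is excluded as well, since $B_i$ and $B_j$ come from disjoint subsets of $E$. So there are at most $Cn^{3/2}+R_H$ such relations.

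Finally, the variables $\Delta_i^2-\Ee(\Delta_i^2\mid\cG_{i-1})$ are orthogonal, with second moments at most $\Ee\Delta_i^4$. Hence the second moment of their sum is also bounded by \eqref{eq:Lyap}. Combining these estimates proves the lemma.
\end{proof}

We use the following case of the inequality of Heyde and Brown \cite{HB}. If $\cG_0$ is trivial and a finite sum of martingale differences $\Delta_i$ has variance $v>0$, then the Kolmogorov distance between its law and that of $\sqrt v\,Z$ is at most an absolute constant times
\begin{equation}
\label{eq:HB}
 v^{-2/5}\biggl(\sum_i\Ee\Delta_i^4+\Ee\Bigl(\sum_i\Ee(\Delta_i^2\mid\cG_{i-1})-v\Bigr)^2\biggr)^{1/5}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:Four}]
Take $H=\{0\}$. Then $\xi_H=\xi$, $\Theta_H=1$ and $R_H\le24(\ell-1)Q(N)$, so the first inequality follows from Lemma~\ref{lm:Mart} and \eqref{eq:HB}.

By Proposition~\ref{pr:Mom} with $q=10$,
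\[
 |\Pp(\xi\le x)-\Pp(Z\le x)|\le\min\bigl\{\kappa(N),\,C(1+|x|)^{-10}\bigr\}
 \le C\kappa(N)^{1/2}(1+|x|)^{-5}.
\]
Multiplying by $4|x|^3$ and integrating, we get $|\Ee\xi^4-3|\le C\kappa(N)^{1/2}$. Together with \eqref{eq:Fourth}, this gives the second inequality. The last assertion follows from the two inequalities and Lemma~\ref{lm:Transfer}.
\end{proof}

\section{Identification of limits}
\label{sc:Lim}

In classes of linear growth, four-element circuits can only be numerous if some vector is a sum of two members of $B$ in many ways. For $v\in\FF^h$, let
\[
 \rho(v):=\#\{(b,b')\in B^2 : b+b'=v\}.
\]

\begin{lemma}
\label{lm:Pairs}
Suppose that $\cN$ omits a graphic matroid. For simple $N\in\cN$ and $H$ as in Lemma~\ref{lm:Mart}, we have $R_H\le Cn\max_{v\notin H}\rho(v)$, where an empty maximum is zero.
\end{lemma}

\begin{proof}
Graphic matroids are $\FF_p$-representable, so $\cN$ is restricted and \eqref{eq:Growth} holds with $\alpha=1$. Choose an integer $u$ with $(1-(4c)^{-3})^u\le1/2$. By a \emph{triple of} $k\in E$, we mean three elements which form a four-element circuit together with $k$.

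We claim that some element does not have $u$ disjoint triples. Suppose otherwise, and let $T$ contain each element independently with probability $1/(4c)$. Every element then lies in the closure of $T$ with probability at least $1/2$. But the closure has at most $c|T|$ elements. Taking expectations gives $n/2\le n/4$, a contradiction.

Let $k$ be an element provided by the claim. The union of a maximal disjoint family of its triples has fewer than $3u$ elements and meets all its triples. Record the pairs formed by $k$ and these elements, delete $k$, and repeat. In the end, we have recorded at most $3un$ pairs, and every four-element circuit of $N$ contains one of them.

To specify a relation counted by $R_H$, choose a recorded pair, its two positions in the quadruple, and two non-zero scalars. This can be done in at most $36u\ell^2n$ ways. The remaining two vectors then have a prescribed sum, which lies outside $H$.
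\end{proof}

We now have all the ingredients for the main result.

\begin{proof}[Proof of Theorem~\ref{th:Tri}]
A class as in (a) omits a graphic matroid and is therefore restricted. So the three cases are exclusive and exhaustive.

(a) Let $N\in\cN$ be simple and $v\ne0$. We claim that $\rho(v)\le\ell^s$. Otherwise, there are more than $\ell^s$ vectors $b$ with $b\in B$ and $v-b\in B$. A subspace of dimension at most $s$ cannot contain them all, so we can successively choose $b_1,\ldots,b_s$ among them with $v,b_1,\ldots,b_s$ linearly independent. The $2s$ vectors $b_i$ and $v-b_i$ then represent $N(K_{2,s})$ as a restriction of $N$, which is impossible.

Lemma~\ref{lm:Pairs} with $H=\{0\}$ now gives $24(\ell-1)Q(N)=R_{\{0\}}\le Cn$, and Theorem~\ref{th:Four} applies.

(b) For a $4$-array, $Q(N_m)=0$, so Theorem~\ref{th:Four} applies again. For the counterexample, take $N_m:=N(K_{2,m})$, which has no circuit with fewer than four elements. For $\ell=2$, this example appears in \cite{BDM} and in \cite[Theorem~4.2]{CE3}.

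Condition on the colours of the two vertices in the first part. The other $m$ vertices then make independent contributions to $\sum_kD_k$. If the two colours agree, each contribution is twice a Bernoulli variable with parameter $1/\ell$. Otherwise it is Bernoulli with parameter $2/\ell$. Hence $\xi(N_m)$ converges to the mixture of centred normal laws with variances $2$ and $(\ell-2)/(\ell-1)$, taken with weights $\ell^{-1}$ and $1-\ell^{-1}$. This law is neither normal nor degenerate, and Lemma~\ref{lm:Transfer} completes the argument.

(c) We use random polynomials, as in \cite{Joffe,ABI}. Choose $d\ge\max\{K,3\}$ not divisible by $p$, and let $n=p^m$. Regard the vectors
\[
 a_x:=(1,x,\ldots,x^d),\qquad x\in\FF_{n},
\]
as elements of $\FF_p^h$, where $h=m(d+1)$. They represent a matroid $N_m\in\cN$, and they represent the same matroid over $\FF$. Any $d+1$ of them are independent by the Vandermonde determinant. So we have a $K$-array, which is also a $4$-array.

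For $\lambda\in\FF\setminus\{0\}$, the map $a\mapsto\chi_{\lambda a}$ is a uniformly random character of the additive group $\FF_p^h\cong\FF_n^{d+1}$. Hence $\chi_{\lambda a_x}=\psi'(f_\lambda(x))$, where $\psi'$ is a fixed non-trivial additive character of $\FF_n$ and $f_\lambda$ is a uniformly random polynomial of degree at most $d$ over $\FF_n$. Weil's bound \cite[Theorem~5.38]{LN} states that $|\sum_x\psi'(f(x))|\le(d-1)\sqrt n$ for every $f$ of degree exactly $d$, as $p\nmid d$. By \eqref{eq:Char},
\[
 \Pp\bigl(|\xi(N_m)|>(d-1)\sqrt{\ell-1}\,\bigr)\le\frac{\ell-1}{n}.
\]
Along a subsequence, $\xi(N_m)$ therefore converges in law to a bounded variable $Y$. Quadruplewise independence keeps the fourth moments bounded, so $\Var Y=1$. Thus $Y$ is neither normal nor constant. By Lemma~\ref{lm:Transfer}, this subsequence is the required array.
\end{proof}

\begin{remark}
The positive statements cover all partial sums of a single infinite sequence, provided that the matroids of its initial segments belong to $\cN$. The graphs in (b) are increasing with $n_m=2m$. By the gap-filling lemma of \cite{Raic}, they give a single sequence whose standardized partial sums converge to the non-normal limit. In (c), direct sums of rapidly growing $N_m$ give a single sequence with a non-normal limit along a subsequence. We do not claim convergence of all partial sums in that case.
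\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:Lim}]
By Lemma~\ref{lm:Transfer}, $\xi(N_m)$ converges in law to some $Y$, and $S$ has the law of $\sqrt{1-r^2}\,Z+rY$. By Proposition~\ref{pr:Mom} and Fatou's lemma,
\begin{equation}
\label{eq:YMom}
 (\Ee|Y|^q)^{1/q}\le Cq^{\alpha/2},\qquad q\ge2 .
\end{equation}
As $\alpha\le2$, the first assertion follows by expanding the exponential.

Now suppose that $\cN$ omits a graphic matroid. Fix $\delta\in(0,1)$ and let $N=N_m$. Since $B=-B$, formula \eqref{eq:Char} gives $\sum_v\rho(v)^2=|B|^2\Ee\xi^4\le Cn^2$. Hence at most $C\delta^{-2}$ vectors $v$ satisfy $\rho(v)>\delta n$. Each of them lies in the span of two of the $a_k$. So they all lie in a subspace $H$ spanned by some of the $a_k$, with $|H|\le\ell^{2C\delta^{-2}}$. By Lemmas~\ref{lm:Mart} and~\ref{lm:Pairs}, for all sufficiently large $m$,
\[
 L\le C\delta\qquad\text{and}\qquad|\xi-\xi_H|\le|H|\,n^{-1/2}\le\delta .
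\]

Let $g$ be continuously differentiable with compact support, and put $\theta:=\delta^{1/4}$. Condition on an atom $\omega$ of $\cG_0$. The $\Delta_i$ remain martingale differences, and their sum has variance $\Theta_H(\omega)$. Let $L_\omega$ be the quantity $L$ computed under this conditioning, so that $L$ is the mean of the $L_\omega$.

If $\Theta_H(\omega)\ge\theta$, then by \eqref{eq:HB}, the conditional expectations of $g(\xi_H)$ and $g(\sqrt{\Theta_H}\,Z)$ differ by at most $C\|g'\|_1(L_\omega/\theta^2)^{1/5}$. If $\Theta_H(\omega)<\theta$, both are within $\|g'\|_\infty\sqrt\theta$ of $g(0)$. Averaging over $\omega$ and using Jensen's inequality, we obtain
\[
 \bigl|\Ee g(\xi)-\Ee g\bigl(\sqrt{\Theta_H}\,Z\bigr)\bigr|
 \le C\bigl(\|g'\|_1+\|g'\|_\infty\bigr)\,\delta^{1/10}.
\]

Letting $\delta$ tend to zero slowly enough with $m$, we find variables $\Theta_m\ge0$ with $\Ee\Theta_m\le1$ and $\sqrt{\Theta_m}\,Z\to Y$ in law. The $\Theta_m$ are tight, so $Y$ has the law of $\sqrt{\Theta'}\,Z$ for a subsequential limit $\Theta'$. Since $\Ee Z^{2j}\ge j!\ge(j/e)^j$, inequality \eqref{eq:YMom} with $\alpha=1$ yields $\Ee\Theta'^j\le C^j$ for all $j\ge1$. Therefore $\Theta'$ is bounded, and we can take $\Theta:=1-r^2+r^2\Theta'$.
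\end{proof}

\section{Estimation of moments}
\label{sc:Mom}

We still owe the proof of Proposition~\ref{pr:Mom}. From the preceding sections, it uses only \eqref{eq:Growth} and \eqref{eq:Char}. The plan is to compress $B$ to a set of vectors with bounded support while keeping control of the moments. The compression is the one familiar from the shifting proof of the Sauer--Shelah lemma \cite{Frankl}; for its use in additive problems, see \cite{GT}. Once the supports are bounded, the estimate is a case of Blei's refinement \cite{Blei,BJ} of Bonami's inequality \cite{Bonami}, and we include its short proof.

\begin{proof}[Proof of Proposition~\ref{pr:Mom}]
It suffices to consider $q=2j$ for integers $j\ge1$. Choose a representation of $N$ in $\FF^h$ which contains all $h$ unit vectors. For a non-empty $J\subseteq\{1,\ldots,h\}$, the coordinate projection $\pi_J$ corresponds to contracting the unit vectors outside $J$. Hence \eqref{eq:Growth} gives
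\begin{equation}
\label{eq:Proj}
 |\pi_JB|\le c|J|^\alpha .
\end{equation}

First we compress. Order $\FF$ in any way in which $0$ comes first. An \emph{$i$-line} is a set of $\ell$ vectors which agree outside the $i$-th coordinate, ordered by that coordinate. For $A\subseteq\FF^h$, define $T_iA$ as follows: on each $i$-line containing exactly $s$ points of $A$, take the first $s$ points of the line. Clearly $|T_iA|=|A|$.

We also have $|\pi_JT_iA|\le|\pi_JA|$. If $i\notin J$, the two projections coincide. If $i\in J$, fix an $i$-line of $\FF^J$ and consider the intersections of $A$ with the $i$-lines above it. On the fixed line, $\pi_JA$ is the union of their projections, whereas $\pi_JT_iA$ has only as many points as the largest of them.

The set $T_kA$ is closed under replacing the $k$-th coordinate by zero. This property survives the application of $T_i$ for $i\ne k$. Indeed, the replacement maps each $i$-line onto an $i$-line which contains at least as many points of the set. Consequently,
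\[
 B':=T_h\cdots T_1B
\]
has $|B|$ elements, satisfies \eqref{eq:Proj}, and is closed under replacing any coordinate by zero. If $b\in B'$ has $t\ge1$ non-zero coordinates, then projecting onto them shows that $2^t\le ct^\alpha$. So all supports in $B'$ have size at most some $d\ge1$ depending only on $c$.

Next we compare moments. For $0\le i\le h$, let $\nu_i(A)$ be the number of tuples $(b_1,\ldots,b_{2j})\in A^{2j}$ such that:
\begin{itemize}
\item in each of the first $i$ coordinates, the number of non-zero entries is not exactly one;
\item in each of the other coordinates, the entries add up to zero.
\end{itemize}
We claim that $\nu_{i-1}(A)\le\nu_i(T_iA)$. Fix the $i$-lines on which $b_1,\ldots,b_{2j}$ lie. The conditions on the coordinates other than $i$ are the same on both sides and depend only on these lines, so assume that they hold. We may assume that the lines contain $s_1\ge s_2\ge\cdots\ge s_{2j}\ge1$ points of $A$. Put $P:=s_2\cdots s_{2j}$.

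The contribution to $\nu_{i-1}(A)$ is at most $P$, because $b_1$ is determined by the other vectors. On each of the lines, $T_iA$ contains the point with $i$-th coordinate zero. Hence the contribution to $\nu_i(T_iA)$ equals
\[
 s_1P-\sum_{u=1}^{2j}(s_u-1)\ \ge\ s_1P-(s_1-1)-(P-1)=P+(s_1-2)(P-1).
\]
This is at least $P$, since $s_1=1$ forces $P=1$. The claim is proved, and with \eqref{eq:Char} it gives
\begin{equation}
\label{eq:Compare}
 |B|^j\,\Ee\xi^{2j}=\nu_0(B)\le\nu_h(B').
\end{equation}

Finally, we bound $\nu_h(B')$. Let $z_1,\ldots,z_h$ be independent and uniform on the complex unit circle. Put $\zeta_i:=2$ if $|\arg z_i|\le\pi/3$, and $\zeta_i:=-1$ otherwise. Then $\Ee\zeta_i^u=(2^u+2(-1)^u)/3$, which is zero for $u=1$ and at least one for all other integers $u\ge0$. Expanding the power, we find that
\[
 \nu_h(B')\le\Ee\Bigl(\sum_{b\in B'}\ \prod_{i\in\supp b}\zeta_i\Bigr)^{2j}.
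\]
Moreover, $\Ee(z_i\mid\zeta_i)=\gamma\zeta_i$ with $\gamma:=3\sqrt3/(4\pi)<1$. So the sum in parentheses is the conditional expectation, given $\zeta_1,\ldots,\zeta_h$, of
\[
 G:=\sum_{b\in B'}\ \prod_{i\in\supp b}\frac{z_i}{\gamma}.
\]
By Jensen's inequality, $\nu_h(B')\le\Ee\bigl(G^j\,\overline G{}^{\,j}\bigr)$.

In the expansion of the last expectation, each term is at most $\gamma^{-2jd}$. A term vanishes unless the supports of its first $j$ vectors cover each coordinate as often as the supports of its last $j$ vectors. The first $j$ vectors can be chosen in $|B|^j$ ways. Each of the others must then be supported in a given set of at most $jd$ coordinates, which leaves at most $c(jd)^\alpha$ choices by \eqref{eq:Proj} for $B'$. In view of \eqref{eq:Compare},
\[
 \bigl(\Ee\xi^{2j}\bigr)^{1/(2j)}\le\gamma^{-d}\sqrt c\,(jd)^{\alpha/2},
\]
as required.
\end{proof}

\end{document}
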